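# Counting Bits in Random Kitchen Sinks: The minimization that randomization cannot replace

Claude

*Autonomous unpublished manuscript*

## Abstract

Our question fits in a short exchange:

> *An apprentice had left every weight of her network to chance, except those of the last layer. "May I leave those to chance too?" she asked.*
>
> *"First count them," said her teacher.*

A weighted sum of $K$ random features keeps its excess risk of order $C/\sqrt K$ when each fitted weight is rounded to one bit. We show that under the hinge loss no architecture makes better use of its bits in the worst case, up to a constant factor. Let the weight bound be $C\ge2$, the best risk in the class at most $r\le1/2$, and $\epsilon/r$ small. Then excess risk $\epsilon$ costs $\Theta((Cr/\epsilon)^2\log(1/r))$ bits. The lower bound allows arbitrary predictors, unlimited training data, and interaction between the training set and the test point. Random features are also optimal for the quadratic and logistic losses. If models are measured by VC dimension instead of bits, the hinge bound can be improved by exactly one logarithmic factor.

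## 1 Introduction

Networks with a random hidden layer are as old as the perceptron. Rahimi and Recht [1] showed that they come with a guarantee for any bounded nonlinearity, so that most of the minimization in training can be replaced by randomization. Some minimization survives, because the output weights are still fitted. We ask whether another architecture could meet the same guarantee while taking less from the data. The main technical contributions are a dimension-free correlation inequality (Lemma 1) and its use to bound the risk of arbitrary predictors.

Let $P$ be a distribution on $\mathcal X\times\{\pm1\}$. The risk of $h:\mathcal X\to\mathbb R$ is $\mathbf R[h]=\mathbb E\,c(yh(x))$. Except in Theorem 2, $c$ is the hinge loss $c(t)=(1-t)_+$. Given a jointly measurable feature function $|\phi(x;w)|\le1$, a distribution $p$, and a scalar $C$, the class studied in [1] is

$$\mathcal F_p=\left\{f(x)=C\int\theta(w)\phi(x;w)\,dp(w)\ \middle|\ |\theta(w)|\le1\right\}.\tag{1}$$

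Write $\mathbf R^*=\min_{f\in\mathcal F_p}\mathbf R[f]$. For convex losses the minimum exists by weak compactness. The *excess risk* of $h$ is $\mathbf R[h]-\mathbf R^*$.

The procedure of [1] draws $K$ features from $p$ and fits weights in $[-C/K,C/K]$ to $m$ examples. Its excess risk is $O(C/\sqrt m+C/\sqrt K)$ at any fixed confidence. Now round these weights to $\pm C/K$, independently and without bias. Each prediction acquires variance at most $C^2/K$, so the expected hinge risk grows by at most $C/\sqrt K$. The fitted model therefore needs only $K$ data-dependent bits.

To isolate the role of $K$, we give the trainer full knowledge of $P$.

---

**Algorithm 1** Random Kitchen Sinks with one-bit weights.

---

**Input:** $\phi$, $p$, $C$, an integer $K$, a scalar $\beta\ge0$, and the weight function $\theta$ of a risk minimizer $f\in\mathcal F_p$.

**Output:** The function $h=(1+\beta)Z$, where $Z(x)=\frac CK\sum_{j=1}^Ks_j\phi(x;w_j)$.

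Draw $w_1,\dots,w_K$ iid from $p$.

Draw independent signs $s_j$ with means $\theta(w_j)$.

---

We compare this algorithm with a much larger family. A **$k$-bit learner** consists of a *trainer*, who knows $P$, and an *evaluator*, who knows the test input $x$. Both know $\phi,p,C$, and they share a random seed independent of $P$ and $x$. They exchange at most $k$ bits, in any number of rounds, and then one of them announces a real number $h(x)$. The seed and the bits sent so far determine who acts next. Computation is unrestricted, and $\mathbf R[h]$ is random through the seed.

Algorithm 1 is a $K$-bit learner. The definition also covers:

- any model with a $k$-bit description and any number of data-independent random weights;
- any $k$ data-independent binary features, followed by an arbitrary fitted readout;
- boosting with $K$ weak classifiers from a dictionary of size $M$, with $k=K(1+\lceil\log_2M\rceil)$ and weights of unlimited precision.

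Our lower bounds use decision stumps on the cube $\mathcal X=\{\pm1\}^n$:

$$\phi(x;0)=1,\quad p(0)=\tfrac12,\qquad\phi(x;j)=x_j,\quad p(j)=\tfrac1{2n}\quad(1\le j\le n).\tag{2}$$

**Theorem 1** (Main result). *There is a universal constant $c_0>0$ with the following property. Let $C\ge2$, $0<r\le1/2$ and $0<\epsilon\le c_0r$, and set*

$$N=\left(\frac{Cr}{\epsilon}\right)^2\ln\frac1r.\tag{3}$$

*(i) For all $\phi$, $p$ and $P$ with $\mathbf R^*\le r$, Algorithm 1 with $K=\lceil72N\rceil$ and $\beta=\epsilon/(5r)$ has excess hinge risk at most $\epsilon$ with probability at least $3/4$.*

*(ii) For the features (2) with some $n=O(N)$, there are distributions $P_a$, $a\in\{\pm1\}^n$, each with $\mathbf R^*\le r$, such that every learner with at most $c_0N$ bits satisfies*

$$\Pr\big[\mathbf R[h]-\mathbf R^*\le\epsilon\big]\le2^{-c_0N},\qquad\mathbb E\big[\mathbf R[h]-\mathbf R^*\big]\ge\epsilon.\tag{4}$$

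*The probability and expectation are over the seed and a uniformly random $a$.*

Taking $r=1/2$, every $k$-bit learner with $k\ge C^2/c_0$ has worst-case excess risk $\Omega(C/\sqrt k)$. The second term in the bound of [1] thus cannot be improved by changing the architecture. The small success probability also constrains algorithms that have no bit budget.

**Corollary 1.** *In the setting of Theorem 1(ii), draw $a$ uniformly and then a training set $S$ of any size from $P_a$. Suppose an algorithm maps $S$ to a function $h$ with excess risk at most $\epsilon$ with probability at least $1/2$. Then $I(S;h)\ge c_0N/2-1$ bits. If it selects $h$ from $M$ candidates drawn independently of $a$, then $M\ge2^{c_0N-1}$.*

In particular, when $m/C^2$ is large, any algorithm with the rate $O(C/\sqrt m)$ retains $\Omega(m)$ bits about its training set on these problems.

Section 2 proves the theorem and the corollary. Section 4 treats other losses and models with real parameters.

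## 2 Proof of the Main Theorem

The lower bound splits into two comparisons with the constant predictor $1$:

1. Some function in $\mathcal F_p$ beats the constant by $2\epsilon$ (Lemma 3).
2. A learner with few bits beats it by an exponentially small amount at most (Lemma 4).

For $t\in[-1,1]$, let $Q_t$ be the following law of a pair $(a,x)$. The vector $a$ is uniform on $\{\pm1\}^n$. Given $a$, the coordinates $x_j$ are independent signs with means $ta_j$. Write $\mathbb E_t$ for expectation over $Q_t$ and the seed. A *rectangle* is a set of pairs of the form $A\times B$.

**Lemma 1.** *For every $n$, every $0\le\rho\le1/2$, and every rectangle $T$,*

$$\sqrt{Q_\rho(T)\,Q_{-\rho}(T)}\ \ge\ Q_0(T)^{1+8\rho^2}.\tag{5}$$

The proof uses the Gaussian form of this inequality, which is Lemma 5 of the Appendix.

*Proof.* Take two standard Gaussian vectors with coordinatewise correlation $\sin(\pi t/2)$. Their sign vectors have law $Q_t$. Lemma 5 therefore gives (5) with exponent $1+2\tan^2(\pi\rho/2)$. By convexity, $\tan(\pi\rho/2)\le2\rho$ on $[0,1/2]$. $\square$

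It follows that the mean output of a short protocol is almost log-convex across the correlations $-\rho,0,\rho$.

**Lemma 2.** *Let $v\in[0,1]$ be announced by a $k$-bit protocol in which the trainer holds $a$ and the evaluator holds $x$. For $0\le\rho\le1/2$ and $0<q\le1$,*

$$\mathbb E_0v\le q^{-8\rho^2}\sqrt{\mathbb E_\rho v\;\mathbb E_{-\rho}v}+2^kq.\tag{6}$$

*Proof.* Fix the seed and a level $u\in[0,1]$. The pairs producing a given transcript form a rectangle, on which $v$ depends on only one of $a$ and $x$. Hence $V=\{v>u\}$ is a disjoint union of at most $2^k$ rectangles.

The rectangles with $Q_0(T)<q$ have total $Q_0$-mass at most $2^kq$. By Lemma 1, the others satisfy $Q_0(T)\le q^{-8\rho^2}\sqrt{Q_\rho(T)Q_{-\rho}(T)}$. Summing with Cauchy–Schwarz gives

$$Q_0(V)\le q^{-8\rho^2}\sqrt{Q_\rho(V)Q_{-\rho}(V)}+2^kq.$$

Integrate over $u$ and the seed, and apply Cauchy–Schwarz again. $\square$

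We now build the hard distributions. Take $c_0=2^{-21}$ and set

$$\nu=\frac r8,\qquad\sigma=\frac{8\epsilon}{\nu},\qquad\rho=\frac{2\sigma}C,\qquad n=\left\lceil\frac{16}{\rho^2}\ln\frac1\nu\right\rceil,\qquad q=\nu^{1/(32\rho^2)}.\tag{7}$$

Then $\nu\le1/16$, $\rho\le\sigma\le1/2$ and $n=O(N)$. To sample from $P_a$, choose a row of the table below and draw $x$ from $Q_t$ conditioned on $a$.

| Probability | Correlation $t$ | Label $y$ | Mean of $f_a(x)$ |
|---|---|---|---|
| $1-9\nu/8$ | $\rho$ | $+1$ | $1+\sigma/2$ |
| $\nu$ | $0$ | $-1$ | $1-\sigma/2$ |
| $\nu/8$ | $-\rho$ | $+1$ | $1-3\sigma/2$ |

The last column refers to

$$f_a(x)=1-\frac\sigma2+\frac{C}{2n}\langle a,x\rangle,$$

which lies in $\mathcal F_p$ because $C\ge2$. The negative examples sit between two groups of positive ones. By Lemma 2, a short protocol cannot pick out the middle group without also picking up more mass from its neighbors.

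We will twice use an elementary tail integral. If $\Pr[\xi>u]\le e^{-u^2/2\tau^2}$ for all $u>0$, then for $b>0$,

$$\mathbb E(\xi-b)_+\le\int_b^\infty e^{-u^2/2\tau^2}\,du\le\frac{\tau^2}{b}e^{-b^2/2\tau^2}.\tag{8}$$

**Lemma 3** (Gain of the class). *Under each $P_a$, we have $\mathbf R[1]=2\nu\le r$ and $\mathbf R^*\le\mathbf R[1]-2\epsilon$.*

*Proof.* The first claim is immediate. Within each row, write $f_a(x)$ as its mean plus $\sigma\xi$. By Hoeffding's inequality, (8) applies to both $\xi$ and $-\xi$ with $\tau^2=1/(n\rho^2)$. Thus $\mathbb E(\pm\xi-1/2)_+\le\nu^2\le\nu/16$.

The losses of $f_a$ in the three rows are at most

$$\sigma(-\xi-\tfrac12)_+,\qquad2-\tfrac\sigma2+\sigma\xi+\sigma(-\xi-\tfrac12)_+,\qquad\tfrac{3\sigma}2-\sigma\xi+\sigma(\xi-\tfrac12)_+,$$

respectively. Since $\mathbb E\xi=0$ in each row,

$$\mathbf R[f_a]\le\nu\left(2-\frac\sigma2\right)+\frac{3\sigma\nu}{16}+\frac{\sigma\nu}{16}=2\nu-\frac{\sigma\nu}4=2\nu-2\epsilon.\qquad\square$$

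**Lemma 4** (Gain of a learner). *For uniform $a$, every $k$-bit learner satisfies*

$$\mathbb E\big(\mathbf R[1]-\mathbf R[h]\big)_+\le2^{k+2}\nu q.\tag{9}$$

*Proof.* Let $\bar h$ denote $h$ clipped to $[-1,1]$. Clipping does not increase the hinge loss, and the loss of $\bar h$ is $1-y\bar h$. Define

$$v=\mathbf 1\{\mathbf R[h]<\mathbf R[1]\}\cdot\frac{1-\bar h(x)}2.$$

The indicator depends only on $a$ and the seed, so the trainer can send it as one extra bit. The left side of (9) is at most

$$-2\,\mathbb E[yv]\le2\left(\nu\,\mathbb E_0v-\tfrac12\mathbb E_\rho v-\tfrac\nu8\mathbb E_{-\rho}v\right).$$

We have $q^{-8\rho^2}=\nu^{-1/4}$ and $\nu^{3/4}\le\sqrt\nu/2$. Lemma 2 and the arithmetic–geometric mean inequality give

$$\nu\,\mathbb E_0v\le\frac{\sqrt\nu}2\sqrt{\mathbb E_\rho v\,\mathbb E_{-\rho}v}+2^{k+1}\nu q\le\tfrac12\mathbb E_\rho v+\tfrac\nu8\mathbb E_{-\rho}v+2^{k+1}\nu q.\qquad\square$$

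*Proof of Theorem 1.* For (ii), substituting in (7) gives $\log_2(1/q)\ge2^{-19}N$ and $4\nu/\epsilon\le\sqrt N$. Also $N\ge2^{43}$, so $\log_2\sqrt N\le2^{-20}N$. For $k\le c_0N$, Lemma 4 yields

$$\mathbb E\big(\mathbf R[1]-\mathbf R[h]\big)_+\le\epsilon\,2^{-c_0N}.$$

By Lemma 3, the excess risk is at least $2\epsilon-(\mathbf R[1]-\mathbf R[h])_+$. Markov's inequality gives the first half of (4), and taking expectations gives the second.

For (i), let $b=\beta/(1+\beta)\ge\epsilon/(6r)$. At every point,

$$(1-yh)_+=(1+\beta)(1-b-yZ)_+\le(1+\beta)\big[(1-yf)_++(y(f-Z)-b)_+\big].$$

For fixed $x$, $Z(x)$ is an average of $K$ iid terms in $[-C,C]$ with mean $f(x)$. So (8) applies with $\tau^2=C^2/K$, and $b^2/2\tau^2\ge\ln(1/r)$. The nonnegative variable $W=\mathbb E_{x,y}(y(f-Z)-b)_+$ therefore has mean at most $br$. With probability at least $3/4$ we have $W\le4br$, and then

$$\mathbf R[h]\le(1+\beta)(\mathbf R^*+4br)\le\mathbf R^*+5\beta r=\mathbf R^*+\epsilon.\qquad\square$$

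*Proof of Corollary 1.* A fixed function is a zero-bit learner, so it succeeds for at most a $2^{-c_0N}$ fraction of the vectors $a$. A union bound gives the claim about $M$.

Success has probability at least $1/2$ under the joint law of $(a,h)$, and at most $2^{-c_0N}$ under the product of the marginals. Data processing for relative entropy gives $I(a;h)\ge c_0N/2-1$. Finally, $I(S;h)\ge I(a;h)$. $\square$

## 3 Related Work

Our upper bounds adapt the sampling argument of Maurey (see [2]), which also underlies [1]. Shalev-Shwartz, Srebro and Zhang [3] showed that such bounds are tight for sparse linear predictors over a given dictionary. Kamath, Montasser and Srebro [4] gave lower bounds for linear predictors on arbitrary random embeddings under the quadratic loss. Livni [5] and Attias et al. [6] proved information lower bounds for stochastic convex optimization, where the learner must return a parameter vector. Their information measures differ from that of Corollary 1, in which $P$ is itself random. We know of no earlier lower bound of order $C^2/\epsilon^2$ bits for the hinge loss that allows arbitrary predictors.

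Feldman and Xiao [7] connected random hypothesis classes with one-way communication. Sketching bounds [8] and work on universal features [9] concern the bits needed to *evaluate* a function accurately. Matching its hinge risk can be much cheaper, because a random sign with mean $t\in[-1,1]$ has the same expected loss as $t$. When $C\le1$, Algorithm 1 with $K=1$ and $\beta=0$ has zero expected excess risk. Likewise, the protocol of Regev and Toner [10] matches any unit-norm linear predictor on unit-norm inputs, in expectation, with a constant number of bits.

The closest technical predecessor is the Gap-Hamming lower bound of Chakrabarti and Regev [11]; see also [12, 13]. The idea of comparing the three correlations $-\rho,0,\rho$ is theirs. They bound the *arithmetic* mean of $Q_\rho(T)$ and $Q_{-\rho}(T)$ from below, for $\rho=O(1/\sqrt n)$ and rectangles of measure at least $e^{-\delta n}$. Our construction needs very unequal weights on the two outer groups, and hence the geometric mean. Their methods may well extend to the case of fixed $r$. The multiplicative form of Lemma 1 gives the sharp dependence on $r$ as well.

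Hadar et al. [14] proved dimension-free relative entropy bounds for whole transcripts, whereas we need to control each rectangle. Borell's reverse hypercontractivity [15] treats a single correlation and loses order $\rho$ in the exponent, against $\rho^2$ in (5). Nakamura and Tsuji [16] improved Borell's inequality for even functions.

## 4 Other Losses and Real-Valued Parameters

For other convex losses the rate changes, but Algorithm 1 often remains optimal. Define the modulus of smoothness

$$\omega(s)=\sup_t\,[c(t-s)-2c(t)+c(t+s)].$$

It is nondecreasing. It also satisfies $\omega(js)\le j^2\omega(s)$ for integers $j\ge1$, since a second difference of step $js$ is a sum of $j^2$ second differences of step $s$.

Call a convex loss $c\ge0$ *regular* if there are $t_0\in\mathbb R$, $\eta\in[0,1]$ and $A>0$ such that:

- the conditional risk $L(t)=\eta c(t)+(1-\eta)c(-t)$ is minimized at $t_0$;
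- $L(t_0-s)-L(t_0)\ge\omega(s)/A$ for all small $s>0$;
- the right derivative of $c$ at $-t_0$ is negative.

The losses $(1-t)_+^d$, $1\le d\le2$, are regular with $t_0=\eta=1$ and $\omega(s)\asymp s^d$. The quadratic loss ($t_0=\eta=1$) and the logistic loss ($t_0=0$, $\eta=1/2$) are regular with $\omega(s)\asymp s^2$ for small $s$. The exponential loss has $\omega=\infty$ and is not covered.

**Theorem 2** (Other losses). *Let $c$ be regular. There are $c_1,k_1>0$, depending only on the loss, such that the following holds for $C\ge2|t_0|+2$ and $k\ge k_1C^2$.*

*(i) For all $\phi,p,P$, Algorithm 1 with $K=k$ and $\beta=0$ has expected excess risk at most $4\omega(C/\sqrt k)$.*

*(ii) For the features (2) with $n$ large enough, every $k$-bit learner has expected excess risk at least $c_1\omega(C/\sqrt k)$ on some $P$.*

*Proof.* (i) Fix $(x,y)$. Let $t=yf(x)$, $\xi=y(Z(x)-f(x))$ and $\tau=C/\sqrt k$, so that $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\tau^2$. For a subgradient $c'(t)$, convexity gives

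$$c(t+\xi)-c(t)-c'(t)\xi\le\omega(|\xi|)\le(1+|\xi|/\tau)^2\omega(\tau).$$

Taking expectations proves (i).

(ii) Let $\rho=1/\sqrt{32k}$ and $\sigma=C\rho/2$. A large $k_1$ makes $\sigma$ small and $k$ large. Let $-\lambda$ be the right derivative of $c$ at $-t_0$, and put

$$G(t)=L(t)-L(t_0),\quad\psi(t)=c(-t_0)-c(-t),\quad g=G(t_0-\sigma/4),\quad\kappa=\frac g{G(t_0-2\sigma)}.$$

Regularity gives $g\ge\omega(\sigma/4)/A>0$. Since $G\ge0$, we have $G(t_0-2\sigma)\le\omega(2\sigma)\le64\,\omega(\sigma/4)$. Hence $1/(64A)\le\kappa\le1$.

Build $P_a$ from three groups with correlations $\rho,0,-\rho$ and probabilities proportional to $1,\ 4\kappa g/(\lambda\sigma),\ \kappa^2$. Let $W$ be the sum of these three numbers. It is bounded in terms of the loss, because $G(t_0-s)/s$ is nondecreasing in $s$. The middle group has label $-1$. In the outer groups the label is $+1$ with probability $\eta$, independently of $x$.

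The function $f_a(x)=t_0-\sigma+\frac C{2n}\langle a,x\rangle$ lies in $\mathcal F_p$, and its risk does not depend on $a$. As $n\to\infty$, its values in the three groups concentrate at $t_0$, $t_0-\sigma$ and $t_0-2\sigma$. For small $\sigma$ we have $\psi(t_0-\sigma)\ge3\lambda\sigma/4$, so

$$W(\mathbf R[f_a]-\mathbf R[t_0])\ \longrightarrow\ \kappa^2G(t_0-2\sigma)-\frac{4\kappa g}{\lambda\sigma}\psi(t_0-\sigma)\le-2\kappa g.\tag{10}$$

Given a learner, let $B=c(-t_0)/\lambda$ and $v=\min\{B,(t_0-\sigma/4-h)_+\}$. Convexity gives $G(h)\ge4gv/\sigma$. It also gives $\psi(h)\le\lambda\min\{t_0-h,B\}\le\lambda(\sigma/4+v)$. Therefore, for uniform $a$,

$$W\,\mathbb E(\mathbf R[h]-\mathbf R[t_0])\ge\frac{4g}\sigma\left(\mathbb E_\rho v+\kappa^2\mathbb E_{-\rho}v-\kappa\,\mathbb E_0v\right)-\kappa g.\tag{11}$$

Apply Lemma 2 to $v/B$ with $q=2^{-4k}$, so that $q^{-8\rho^2}=2$. The bracket in (11) is then at least $-\kappa B2^{-3k}$. Since $\sigma\ge1/\sqrt{32k}$, the right side of (11) is at least $-3\kappa g/2$ for large $k$.

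Comparing with (10), the expected excess risk is at least $\kappa g/(4W)$ once $n$ is large. Finally, $\sigma/4\ge C/(46\sqrt k)$ gives $g\ge\omega(C/\sqrt k)/(46^2A)$. $\square$

A model with real features and real weights need not be a $k$-bit learner for any small $k$. To cover such models, define the *dimension* of a class $\mathcal H$ as the VC dimension of the sets $\{x:h(x)\le t\}$, for $h\in\mathcal H$ and $t\in[-1,1)$. The span of any $K$ real features has dimension at most $K+1$, so random features achieve excess risk $\epsilon$ in dimension $O(C^2/\epsilon^2)$. Here a small improvement is possible.

**Theorem 3** (Real parameters). *Consider the hinge loss. There are universal $c_2,\epsilon_0>0$ such that the following holds for $C\ge2$ and $0<\epsilon\le\epsilon_0$, with*

$$D^*=\frac{C^2}{\epsilon^2\ln(1/\epsilon)}.$$

*(i) Take the distributions $P_a$ of Theorem 1 with $r=1/2$ and uniform $a$. A random class of dimension at most $c_2D^*$, drawn independently of $a$, contains a function of excess risk at most $\epsilon$ with probability at most $2^{-c_2C^2/\epsilon^2}$.*

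*(ii) For all $\phi$ and $p$, there is a random class of dimension $O(D^*)$ that, for each $P$, contains such a function with probability at least $3/4$.*

The proof is in Appendix B.

## 5 Discussion and Conclusions

For the hinge, quadratic and logistic losses, the minimization that remains in Random Kitchen Sinks is as small as it can be in the worst case, up to a constant, when measured in bits. The logarithmic saving in Theorem 3 uses exponentially large random tables. It shows that the lower bound is sharp, and is not a practical method.

The lower bounds also apply to support vector machines. Each $f_a$ is linear in the unit vector $(1/\sqrt2,\,x/\sqrt{2n})$, with weights of Euclidean norm at most $C$.

A $\pm1$-valued classifier has hinge risk equal to twice its error rate. Theorem 1(ii) thus applies to the guarantee "error at most $(\mathbf R^*+\epsilon)/2$." It does not apply to the weaker guarantee "error at most $\mathbf R^*+\epsilon$."

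Our hard problems are high-dimensional, and their input distribution depends on $a$. Information taken from unlabeled data is therefore charged like any other. We have not determined the corresponding tradeoff when the input distribution is known for free.

## A A Dimension-Free Correlation Inequality

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. Let $\gamma_t$ be the law of two standard Gaussian vectors with coordinatewise correlation $t$.

We use Talagrand's transportation inequality [17], with the optimal coupling given by a map [18]. It states that if $\mathrm{KL}(\mu\|\gamma)<\infty$, there is a map $u$ such that, for $g\sim\gamma$, the vector $g+u(g)$ has law $\mu$ and $\mathbb E|u(g)|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.

**Lemma 5.** *For Borel sets $A,B\subseteq\mathbb R^n$ and $0\le\varrho<1$,*

$$\sqrt{\gamma_\varrho(A\times B)\,\gamma_{-\varrho}(A\times B)}\ge\big(\gamma(A)\gamma(B)\big)^{1+2\varrho^2/(1-\varrho^2)}.\tag{12}$$

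*Proof.* We may assume that $\ell=-\ln(\gamma(A)\gamma(B))$ is finite. Choose maps $u,v$ as above for $\gamma(\cdot\mid A)$ and $\gamma(\cdot\mid B)$. Then $U=\mathbb E|u(g)|^2+\mathbb E|v(g)|^2\le2\ell$.

For $t=\pm\varrho$, draw $(g,g')\sim\gamma_t$, and let $\pi_t$ be the law of $(X,Y)=(g+u(g),\,g'+v(g'))$. Since $\pi_t(A\times B)=1$, data processing gives

$$-\ln\gamma_t(A\times B)\le\mathrm{KL}(\pi_t\|\gamma_t).\tag{13}$$

With $J=-\frac n2\ln(1-t^2)=I(g;g')$, measured in nats,

$$\ln\frac{d\gamma_t}{d\gamma_0}(x,y)=J-\frac{t^2|x|^2+t^2|y|^2-2t\langle x,y\rangle}{2(1-t^2)}.$$

By data processing again, $\mathrm{KL}(\pi_t\|\gamma_0)=\ell+I(X;Y)\le\ell+J$. The two copies of $J$ cancel:

$$\mathrm{KL}(\pi_t\|\gamma_t)\le\ell+\frac{\mathbb E\left[t^2|X|^2+t^2|Y|^2-2t\langle X,Y\rangle\right]}{2(1-t^2)}.\tag{14}$$

Put $V=\mathbb E\langle g,u(g)\rangle+\mathbb E\langle g',v(g')\rangle$ and $S(t)=\mathbb E\langle u(g),v(g')\rangle$. Using $\mathbb E[g'\mid g]=tg$ and $\mathbb E[g\mid g']=tg'$,

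$$\mathbb E|X|^2+\mathbb E|Y|^2=2n+2V+U,\qquad\mathbb E\langle X,Y\rangle=tn+tV+S(t).$$

The numerator in (14) is therefore $t^2U-2tS(t)$, in which the dimension no longer appears.

Let $u_d,v_d$ be the degree-$d$ Hermite components of $u,v$. Then $S(t)=\sum_dt^d\langle u_d,v_d\rangle_{L_2(\gamma)}$. Only odd degrees survive in $S(\varrho)-S(-\varrho)$, so

$$|S(\varrho)-S(-\varrho)|\le2\varrho\,\|u\|_{L_2(\gamma)}\|v\|_{L_2(\gamma)}\le\varrho U.$$

The numerators for $t=\varrho$ and $t=-\varrho$ thus sum to at most $4\varrho^2U\le8\varrho^2\ell$. Averaging (13) and (14) over the two signs gives

$$-\tfrac12\ln\big(\gamma_\varrho(A\times B)\,\gamma_{-\varrho}(A\times B)\big)\le\ell+\frac{2\varrho^2\ell}{1-\varrho^2}.\qquad\square$$

## B Bounds that use VC dimension

*Proof of Theorem 3(i).* Use the parameters (7) with $r=1/2$. For $B\subseteq\mathcal X$, let

$$\Gamma_a(B)=\mathbf R[1]-\mathbf R[1-2\cdot\mathbf 1_B]=-2\,\mathbb E_{P_a}[y\mathbf 1_B(x)].$$

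For fixed $B$, Lemma 4 with $k=0$ gives $\Pr_a[\Gamma_a(B)\ge\epsilon/2]\le2q/\epsilon$.

Suppose $h$ has excess risk at most $\epsilon$. Its clipped version is $\bar h=\frac12\int_{-1}^1(1-2\cdot\mathbf 1\{h\le t\})\,dt$, and the loss is affine on $[-1,1]$. By Lemma 3, some $t\in[-1,1)$ therefore has $\Gamma_a(\{h\le t\})\ge\epsilon$.

Relative to the uniform measure on the cube, the density of $x$ under $P_a$ has $L_2$ norm at most $(1+\rho^2)^{n/2}\le e^{23}$. Changing $B$ on a set of uniform measure at most $\delta=(e^{-23}\epsilon/4)^2$ thus changes every $\Gamma_a(B)$ by at most $\epsilon/2$.

Haussler [19] proved that a set system of VC dimension $D$ has a $\delta$-cover of size at most $e(D+1)(2e/\delta)^D$ under any probability measure. Condition on the class and take a union bound over such a cover. The success probability is at most $(1/\epsilon)^{O(D+1)}q$. Since $q=2^{-\Omega(C^2/\epsilon^2)}$, the claim follows for small $c_2$ and $\epsilon_0$. $\square$

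*Proof of Theorem 3(ii).* It suffices to reach excess risk $31\epsilon$ and then rescale $\epsilon$. We correct a coarse predictor by rare independent flips, which add little VC dimension. Set

$$K=\lceil C^2/\epsilon^2\rceil,\quad K'=\lceil C^2/\epsilon\rceil,\quad M=\lceil9/\epsilon\rceil,\quad b=\epsilon^{1/4},\quad\zeta=2\sqrt b.$$

**The class.** Draw $w_j\sim p$ and $U_j$ uniform on $[-1,1]$ independently, and put $z_j(x)=\operatorname{sign}(\phi(x;w_j)-U_j)$. For $s,z\in\{\pm1\}^K$, define

$$F=\frac CK\sum_{j\le K}s_jz_j,\qquad F'=\frac C{K'}\sum_{j\le K'}s_jz_j,\qquad\pi=\frac{1+\bar F}2,$$

where a bar again denotes clipping. Let $\pi'$ be $(1+\overline{F'})/2$, rounded to $0$ or $1$ if it is within $\sqrt b$ of that value.

Form a random table $T(s,z)$ as follows. Draw one uniform $U\in(0,1)$. Initialize each entry to $+1$ if $U\le\pi'$ and to $-1$ otherwise. Then treat the entries with $|F-F'|\le b$ independently:

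- if $\pi>\pi'$, flip a $-1$ with probability $(\pi-\pi')/(1-\pi')$;
- if $\pi<\pi'$, flip a $+1$ with probability $(\pi'-\pi)/\pi'$.

These entries now have mean $\bar F$. Each flip probability is at most $\sqrt b+b$ if $\pi'$ was rounded, and at most $b/\sqrt b$ otherwise. In both cases it is at most $\zeta$.

Draw $M$ independent tables. The class consists of the functions $x\mapsto T_i(s,z(x))$ for $i\le M$ and $s\in\{\pm1\}^K$.

**Its risk.** Given $P$, draw $s$ as in Algorithm 1 and evaluate $F,F'$ at $(s,z(x))$. For each $x$, the products $s_jz_j(x)$ are iid signs with mean $f(x)/C$. Hence $\mathbb E|F-f(x)|\le\epsilon$. For small $\epsilon$, Hoeffding's inequality gives $\Pr[|F-F'|>b]\le4e^{-1/(8\sqrt\epsilon)}\le\epsilon$.

Given the features and $s$, the risk of $T_i(s,z(\cdot))$ has mean at most

$$\mathbf R^*+\mathbb E_x|F-f(x)|+2\Pr_x[|F-F'|>b].$$

By Markov's inequality, this is at most $\mathbf R^*+30\epsilon$ with probability at least $0.9$. The risk lies in $[0,2]$, so each table has risk at most its mean plus $\epsilon$ with probability at least $\epsilon/3$. All $M$ tables fail with probability at most $e^{-3}$.

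**Its dimension.** Stack the tables into a matrix with rows $(i,s)$ and columns $z$. There are at most $2^{2K}$ rows and $2^K$ columns. Before the flips, at most $M2^{K'}\le2^{2K'}$ rows are distinct. Let

$$D=\left\lceil\max\left\{16(K'+1),\ \frac{24K}{\log_2(1/\zeta)}\right\}\right\rceil=O(D^*).$$

Suppose $D$ columns are shattered. At most $2^{2K'}2^De^{-D/8}\le2^{D-1}$ sign patterns on them lie within Hamming distance $D/4$ of an unflipped row. So at least $2^{D-1}\ge D$ rows have at least $D/4$ flips in these columns. Some $D\times D$ submatrix then contains at least $D^2/4$ flips.

Given the initial tables, the flips are independent. For $\zeta\le2^{-16}$, a union bound over rows, columns and flip locations bounds the probability of this event by

$$2^{3KD}\,2^{D^2}\zeta^{D^2/4}\le2^{-D^2}.$$

On this event, replace the class by a single function. The dimension is then always at most $D$, and the total failure probability is at most $0.1+e^{-3}+2^{-D^2}<1/4$. $\square$

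## References

[1] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: Replacing minimization with randomization in learning. In *NIPS*, 2008.

[2] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

[3] S. Shalev-Shwartz, N. Srebro, and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20, 2010.

[4] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[5] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. In *NeurIPS*, 2023.

[6] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In *ICML*, 2024.

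[7] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing*, 44, 2015.

[8] N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. In *FOCS*, 2017.

[9] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

[10] O. Regev and B. Toner. Simulating quantum correlations with finite communication. *SIAM Journal on Computing*, 39, 2009.

[11] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.

[12] T. Vidick. A concentration inequality for the overlap of a vector on a large set, with application to the communication complexity of the Gap-Hamming-Distance problem. *Chicago Journal of Theoretical Computer Science*, 2012.

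[13] A. A. Sherstov. The communication complexity of gap Hamming distance. *Theory of Computing*, 8, 2012.

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. In *STOC*, 2019.

[15] C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

[16] S. Nakamura and H. Tsuji. The functional volume product under heat flow. Preprint, 2024.

[17] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6, 1996.

[18] Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44, 1991.

[19] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69, 1995.
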